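\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ii}[2]{[\![#1,#2]\!]}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathcal R}
\newcommand{\W}{\mathcal W}
\newcommand{\C}{\mathcal C}
\newcommand{\Pp}{\mathcal P}
\newcommand{\MM}{\mathbb M}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mm}{\mathbf m}

\title{Correlated solutions of mean field games without a mediator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $N$-player games of mean field type with finite horizon, finite state and action spaces, continuous data, and strictly positive initial and transition probabilities. There is no mediator. Each player sees her own state, the empirical measure up to a vanishing rounding error, and the empirical measures of some out of $o(N/\log N)$ subpopulations, possibly with delay. We prove that, as this observation structure varies, the limit outcomes of approximate \emph{Nash} equilibria are exactly those of the \emph{correlated} solutions of the mean field game whose recommendations are disclosed one period at a time. For a residual set of games in the uniform topology, the same holds for exact Nash equilibria. A one-period example shows that observing individual states, on any network, cannot replace observing subpopulations.
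\end{abstract}
\maketitle

\section{Introduction}

Starting from the model of Bonesini, Campi and Fischer \cite{BCF}, we ask whether correlated solutions of a mean field game can arise when there is nobody to correlate the players.

Mean field games (MFGs) were introduced in \cite{HMC,LL} to describe Nash equilibria with many players. For diffusion models, this description has been justified under two extreme hypotheses on information. If strategies are open-loop \cite{Fi,La16}, or if everybody observes everybody \cite{La20}, limit points of equilibria are weak MFG solutions; see \cite{Dj} for a recent extension. In a weak solution the flow of measures may be random, but the representative player has no private information about its future.

She does have such information in a \emph{correlated solution}, the mean field version of Aumann's correlated equilibrium \cite{Au74}. Campi and Fischer \cite{CF} defined these solutions for strategies that depend on the player's own state, and proved that they describe the limits of $N$-player correlated equilibria. In \cite{BCF} a deviating player may also use the past of the flow, and approximate correlated equilibria are built from solutions satisfying two structural conditions. Related notions and limit theorems appear in \cite{CCT,KST,Mu,Zh}. In all these works the private information comes from a mediator.

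Game theory offers two ways of dispensing with him. One replaces him by communication \cite{Ba,Fo90} or by imperfectly observed repeated play \cite{Le}. The other reads correlated equilibria as the Nash outcomes under arbitrary additional signals \cite{Au87,BM}, which amounts to adding a random device to the game. Here we add neither messages nor randomness. Players only get to see, besides the mean field, the empirical measures of certain subpopulations. We call these \emph{surveys}. By the \emph{outcome} of an equilibrium we mean the law of the flow together with the average cost. For finite games with continuous data and strictly positive initial and transition probabilities, our results are the following.

\begin{itemize}
\item[-] Suppose there are $o(N/\log N)$ surveys and the empirical measure is published with vanishing error. Then every limit outcome of approximate Nash equilibria is that of a \emph{sequential} correlated solution. This is the notion of \cite{BCF}, except that the recommendation for time $t$ is disclosed only at time $t$ (Theorem~\ref{thm:conv}).
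\item[-] Conversely, the outcome of every sequential correlated solution, hence of every solution in the sense of \cite{BCF}, is such a limit. Under the two structural conditions of \cite{BCF}, the empirical measure can be published exactly (Theorem~\ref{thm:approx}).
\item[-] For a residual set of games, all these outcomes are limits of \emph{exact} Nash equilibria (Theorem~\ref{thm:exact}). This is false for some games.
\item[-] In a one-period game, we exhibit a correlated solution that is not a limit of approximate Nash equilibria if each player observes only individual states, whatever the network of who observes whom (Proposition~\ref{prop:net}).
\end{itemize}

Thus an analyst who does not know which local statistics the players consult can predict of Nash play exactly what the sequential correlated solutions predict. The observation structure in the converse results depends on the solution. Genericity refers to the uniform topology, and we obtain no rates.

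The mechanism behind the converse is the following. In a large population, some small district will contain exactly one player in a given state. Everybody can tell from the district totals where this first happens. The seat of that player is then a uniform lottery, and a head count broken down along any partition of the district reveals her cell of the partition and nothing else.

Section~\ref{sec:not} fixes the notation. Sections~\ref{sec:N} and~\ref{sec:mfg} introduce the $N$-player game and the MFG. Convergence is proved in Section~\ref{sec:conv}. Approximate and exact equilibria are constructed in Sections~\ref{sec:approx} and~\ref{sec:exact}. Section~\ref{sec:ex} contains the example, and Appendix~\ref{app} a coupling argument.

\section{Preliminaries and notation}\label{sec:not}

We write $\ii{k}{l}=\{k,\dots,l\}$ and $x^{(t)}=(x_0,\dots,x_t)$. Fix a horizon $T\ge1$, a finite state space $\X$ with at least two elements, a finite action set $\Gamma$, and an initial law $\mathfrak m_0\in\Pp(\X)$ of full support. The space of flows is $\MM=\Pp(\X)^{T+1}$. Both $\Pp(\X)$ and $\MM$ carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$.

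A \emph{game} $G=(p,f,F)$ consists of transition probabilities $p_t(x'|x,m,a)$, running costs $f_t(x,m,a)$ and a terminal cost $F(x,m)$, where $t\in\ii0{T-1}$, $x,x'\in\X$, $m\in\Pp(\X)$ and $a\in\Gamma$. We always assume:
\begin{itemize}
\item[\textbf{(A1)}] $p$ is strictly positive;
\item[\textbf{(A2)}] $p$, $f$ and $F$ are continuous in $m$.
\end{itemize}
Both follow from assumptions (A1)--(A3) of \cite{BCF}. The set $\mathbb G$ of all games, with the uniform distance, is open in a complete metric space. Hence it is a Baire space.

A \emph{plan} is a family $\psi=(\psi_t)_{t<T}$ of maps $\psi_t:\X^{t+1}\to\Gamma$. The finite set of plans is $\mathcal U$. It contains the set $\R$ of \emph{restricted strategies} $\varphi$, for which $\varphi_t$ depends on $x_t$ only. For $\psi\in\mathcal U$ and $m\in\MM$, set
\begin{align*}
P^{\psi,m}(x)&=\mathfrak m_0(x_0)\prod_{t<T}p_t\big(x_{t+1}\,|\,x_t,m_t,\psi_t(x^{(t)})\big),\qquad x\in\X^{T+1},\\
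j(\psi,m)&=\sum_xP^{\psi,m}(x)\Big[\sum_{t<T}f_t\big(x_t,m_t,\psi_t(x^{(t)})\big)+F(x_T,m_T)\Big].
\end{align*}
We denote by $\mm(\psi,m)\in\MM$ the flow of the time marginals of $P^{\psi,m}$.

\section{The $N$-player game}\label{sec:N}

The initial states $X^1_0,\dots,X^N_0$ are i.i.d.\ with law $\mathfrak m_0$. Let $\mu^N_t$ be the empirical measure of all states at time $t$, and $\mu^{i,N}_t$ that of the players other than $i$. Given the past and the actions $a^i_t$, the players move independently, player $i$ according to $p_t(\cdot|X^i_t,\mu^{i,N}_t,a^i_t)$. Her cost is
\[
J^N_i=\E\Big[\sum_{t<T}f_t(X^i_t,\mu^{i,N}_t,a^i_t)+F(X^i_T,\mu^{i,N}_T)\Big].
\]

\begin{definition}
A \emph{survey} is a pair $(\tau,A)$ with $\tau\in\ii0{T-1}$ and $\emptyset\ne A\subset\ii1N$. Its value is $|A|^{-1}\sum_{l\in A}\delta_{X^l_\tau}$.

An \emph{observation structure} consists of a Borel map $q:\Pp(\X)\to\Pp(\X)$ and, for every player $i$, sets of surveys $\mathcal S^i_0\subset\dots\subset\mathcal S^i_{T-1}$ such that $\tau\le t$ for $(\tau,A)\in\mathcal S^i_t$. At time $t$, player $i$ knows her states $X^{i,(t)}$, the \emph{published measures} $q(\mu^N_1),\dots,q(\mu^N_t)$, and the values of the surveys in $\mathcal S^i_t$.

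The \emph{mesh} of the structure is $\sup_m|q(m)-m|$. A sequence of structures indexed by $N$ is \emph{admissible} if the mesh tends to zero and the total number of distinct surveys is $o(N/\log N)$.
\end{definition}

Each observation has finitely many possible values. A \emph{pure strategy} assigns an action to every time and every list of such values, including lists that cannot occur together. A \emph{profile} $\sigma=(\sigma^1,\dots,\sigma^N)$ consists of probability distributions on the pure strategies, from which the players draw independently.

\begin{definition}
A profile is an \emph{$\varepsilon$-Nash equilibrium} if no player can lower her cost by more than $\varepsilon$ by changing her own strategy. It is \emph{exact} if $\varepsilon=0$. The \emph{outcome} of a profile is
\[
\Big(\mathrm{Law}(\mu^N),\ \frac1N\sum_{i=1}^NJ^N_i\Big)\in\Pp(\MM)\times\mathbb R,
\]
where $\Pp(\MM)$ carries the weak topology.
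\end{definition}

\begin{remark}
If $q$ is the identity and the only survey is $(0,\ii1N)$, known to all from time $0$, we recover the progressive strategies of \cite{BCF}. Surveys change neither dynamics nor costs.
\end{remark}

\section{The mean field game}\label{sec:mfg}

A \emph{correlated suggestion} is a probability measure $\rho(d\varphi,dm)=\rho_1(d\varphi|m)\rho_2(dm)$ on $\R\times\MM$. A \emph{sequential modification} is a Borel map $w:\R\times\MM\to\mathcal U$ whose component $w_t(\varphi,m)$ depends only on $(\varphi^{(t)},m^{(t)})$. Obedience is the modification $\iota(\varphi,m)=\varphi$. Put
\[
J(\rho,w)=\int j\big(w(\varphi,m),m\big)\,\rho(d\varphi,dm).
\]

\begin{definition}
The suggestion $\rho$ is a \emph{sequential correlated solution} if:
\begin{itemize}
\item[\textbf{(Opt)}] $J(\rho,\iota)\le J(\rho,w)$ for every sequential modification $w$;
\item[\textbf{(Con)}] $m=\sum_\varphi\rho_1(\varphi|m)\,\mm(\varphi,m)$ for $\rho_2$-almost every $m$.
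\end{itemize}
Its \emph{outcome} is $(\rho_2,J(\rho,\iota))$. We denote the set of these outcomes by $\C(G)$.
\end{definition}

\begin{remark}
Definition~4.3 of \cite{BCF} is obtained by letting $w_t$ depend on $(\varphi,m^{(t)})$. Hence every correlated solution in that sense is a sequential one. Gradual disclosure is the idea behind the extensive-form correlated equilibria of Forges \cite{Fo86}. Another mean field version, with a fresh signal in each period, is proposed in \cite{Zh}.
\end{remark}

The two structural conditions of \cite{BCF} read as follows. They are used only in Theorem~\ref{thm:approx}(b).
\begin{itemize}
\item[\textbf{(R1)}] $\rho$ has finite support.
\item[\textbf{(R2)}] $\rho$ is the law of a pair $(\Phi,\mu)$ with $\Phi_t=\alpha_t(Z,\mu^{(t+1)})$, where the maps $\alpha_t$ are Borel and $Z$ is uniform on $[0,1]$ and independent of $\mu$.
\end{itemize}

\section{Convergence of $N$-player Nash equilibria}\label{sec:conv}

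\begin{theorem}\label{thm:conv}
Let $G\in\mathbb G$. For an admissible sequence of observation structures, let $\sigma_N$ be $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$. Then the outcomes of $\sigma_N$ are relatively compact, and all their limit points belong to $\C(G)$.
\end{theorem}

\begin{proof}
The space $\MM$ is compact and costs are bounded, which gives relative compactness. We work along a subsequence on which the outcomes converge.

Realize the dynamics as $X^i_{t+1}=\Psi(t,X^i_t,\mu^{i,N}_t,a^i_t,\xi^i_{t+1})$, with $\Psi$ Borel and independent uniform variables $\xi^i_t$. The variables $W^i=(X^i_0,\xi^i)$ are i.i.d.\ and independent of the pure strategies $s=(s^1,\dots,s^N)$ drawn by the players. Let $\psi^i_t(x^{(t)})$ be the action that $s^i$ prescribes at time $t$ for the own history $x^{(t)}$ and the actual values of all other observations. Then $\psi^i$ is a random plan, player $i$ knows $\psi^{i,(t)}$ at time $t$, and $a^i_t=\psi^i_t(X^{i,(t)})$.

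Let $I$ be an independent uniform player. Let $Q_N$ be the law of $(\psi^I,\mu^N,X^I)$ and $\varrho_N$ that of $(\psi^I,\mu^N)$. Passing to a further subsequence, assume $\varrho_N\to\varrho$.

\subsubsection*{Step 1: dynamics}
Let $Y$ list $\mu^N$ and the values of all surveys. An empirical measure takes at most $(N+1)^{|\X|}$ values, so the entropy $\mathsf H(Y)$ is $o(N)$. The chain rule for mutual information and the independence of $W^1,\dots,W^N,s$ give
\[
\sum_i\mathsf I\big(W^i;(s,Y)\big)\le\mathsf I\big(W;(s,Y)\big)=\mathsf I(W;Y\,|\,s)\le\mathsf H(Y)=o(N).
\]
The pair $(\psi^i,\mu^N)$ is a function of $(s,Y)$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathrm{Law}(W^i,\psi^i,\mu^N)$ and $\mathrm{Law}(W^i)\otimes\mathrm{Law}(\psi^i,\mu^N)$ therefore tends to zero on average over $i$.

For $m\in\Pp(\X)$, put $m^{-x}=(Nm-\delta_x)/(N-1)$ if $m(x)\ge1/N$, and $m^{-x}=m$ otherwise. Then $X^i=g_N(W^i,\psi^i,\mu^N)$, where $g_N(W^i,\psi,m)$ solves the state recursion with plan $\psi$ and measure argument $m_t^{-x_t}$. For deterministic $(\psi,m)$, the law of $g_N(W^i,\psi,m)$ tends to $P^{\psi,m}$ uniformly, by (A2). Since $P^{\psi,m}$ is continuous in $m$, we conclude that
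\[
Q_N\to Q:=\varrho(d\psi,dm)\,P^{\psi,m}(dx).
\]
In particular, the average cost converges to $\int j\,d\varrho$.

\subsubsection*{Step 2: consistency}
For continuous $\gamma$ we have $\E\big[\gamma(\mu^N)\big(\mathbf 1_{\{X^I_t=x\}}-\mu^N_t(x)\big)\big]=0$. In the limit, the conditional law of $x_t$ given $m$ under $Q$ is $m_t$. In particular $m_0=\mathfrak m_0$ almost surely.

\subsubsection*{Step 3: optimality}
We average a change of measure over the players, an idea from \cite{La20}. A \emph{rule} is a family of Borel kernels $\beta_t(a\,|\,\psi^{(t)},m_1,\dots,m_t,x^{(t)})$ on $\Gamma$. Abbreviating them by $\beta_t(a)$, define
\begin{multline*}
\Theta_\beta(\psi,m,x)=\prod_{t<T}\frac{\sum_a\beta_t(a)\,p_t(x_{t+1}|x_t,m_t,a)}{p_t(x_{t+1}|x_t,m_t,\psi_t(x^{(t)}))}\\
\times\Big[\sum_{t<T}\sum_a\beta_t(a)f_t(x_t,m_t,a)+F(x_T,m_T)\Big].
\end{multline*}
Thus $\int\Theta_\beta\,dQ$ is the cost of a representative player who uses $\beta$ when $(\psi,m)$ has law $\varrho$.

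Suppose first that $\beta$ is continuous. Let player $i$ deviate as follows. She draws $s^i$ and computes $\psi^i$ as before, but samples her action from $\beta_t$, evaluated at $\psi^{i,(t)}$, the published measures and $X^{i,(t)}$. Only her own transition probabilities change. So the new law of $(s,X^1,\dots,X^N)$ has a density with respect to the old one, namely the product above, with $\mu^{i,N}$ inside $p$ and the published measures inside $\beta$. By (A1), (A2) and the vanishing mesh, her new cost is $\E[\Theta_\beta(\psi^i,\mu^N,X^i)]+o(1)$, uniformly in $i$. Averaging the Nash inequalities and passing to the limit, we get
\begin{equation}\label{eq:opt}
\int j\,d\varrho\le\int\Theta_\beta\,dQ.
\end{equation}
Every rule is a $\varrho$-almost everywhere limit of continuous rules. By dominated convergence, \eqref{eq:opt} holds for all rules.

\subsubsection*{Step 4: restricted strategies}
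We use the classical reduction of \cite{DS}. Given $(\psi,m)$, draw the actions $\Phi_t(x)$, for $t<T$ and $x\in\X$, independently, each with the conditional law of $\psi_t(x^{(t)})$ given $x_t=x$ under $P^{\psi,m}$. Let $\rho$ be the law of $(\Phi,m)$ when $(\psi,m)$ has law $\varrho$. By induction on $t$, playing $\Phi$ and playing $\psi$ give the same law of the state-action pair at time $t$, conditionally on $(\psi,m)$. Hence $J(\rho,\iota)=\int j\,d\varrho$, and (Con) follows from Step~2.

We may write $\Phi_t$ as a Borel function of $(\psi^{(t)},m^{(t)})$ and an independent random seed. For a fixed seed, a sequential modification applied to $\Phi$ is a rule. Integrating \eqref{eq:opt} over the seed yields (Opt).
\end{proof}

\section{Approximate $N$-player Nash equilibria}\label{sec:approx}

\begin{theorem}\label{thm:approx}
Let $G\in\mathbb G$, and let $\rho$ be a sequential correlated solution.
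\begin{itemize}
\item[(a)] There are an admissible sequence of observation structures and $\varepsilon_N$-Nash equilibria, with $\varepsilon_N\to0$, whose outcomes converge to that of $\rho$.
\item[(b)] If $\rho$ satisfies \textup{(R1)} and \textup{(R2)}, the structures can be chosen so that every player knows $\mu^N_0,\dots,\mu^N_t$ exactly at time $t$.
\end{itemize}
\end{theorem}

Together with Theorem~\ref{thm:conv}, this identifies $\C(G)$ as the set of all limit outcomes. In particular, the limit outcome is the same for all admissible structures and all approximate equilibria if and only if $\C(G)$ is a singleton.

\subsection{Reduction to finitely many flows}
If $q$ has finite range, let $\W$ be the finite set of sequential modifications for which $w_t$ depends on $m$ only through $q(m_1),\dots,q(m_t)$. The next lemma is a Carath\'eodory argument, used for static games in \cite{KST}.

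\begin{lemma}\label{lem:finite}
Let $U$ be an open neighbourhood of the outcome of $\rho$, and let $\delta>0$. There are a Borel map $q$ with finite range and mesh at most $\delta$, a finite set $H$, flows $(m^h)_{h\in H}$, and a probability $r$ on $H\times\R$ with positive marginal $r(h)$, such that:
\begin{itemize}
\item[(i)] $q$ is constant in a neighbourhood of each $m^h_t$;
\item[(ii)] $m^h=\sum_\varphi r(\varphi|h)\,\mm(\varphi,m^h)$ for all $h$;
\item[(iii)] $J_r:=\sum r(h,\varphi)\,j(\varphi,m^h)\le\sum r(h,\varphi)\,j(w(\varphi,m^h),m^h)$ for all $w\in\W$;
\item[(iv)] $o_r:=\big(\sum_hr(h)\delta_{m^h},J_r\big)\in U$.
\end{itemize}
\end{lemma}

\begin{proof}
Cover $\Pp(\X)$ by finitely many balls of diameter at most $\delta$ whose boundary spheres are null for every time marginal of $\rho_2$. Take successive differences to make them disjoint, and let $q$ send each piece to one of its points. The set $D$ of flows that avoid the spheres and satisfy the identity in (Con) has full $\rho_2$-measure.

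Choose continuous functions $\gamma_1,\dots,\gamma_n$ on $\MM$ such that $(\rho',J(\rho,\iota))\in U$ whenever $\rho'$ gives them the same integrals as $\rho_2$. Let $\Lambda(m)$ be the vector with entries $\gamma_l(m)$ and $\sum_\varphi\rho_1(\varphi|m)j(w(\varphi,m),m)$, $w\in\W$. The mean of a bounded random vector lies in the convex hull of any set that contains the vector almost surely. Therefore $\int\Lambda\,d\rho_2=\sum_hr(h)\Lambda(m^h)$ for finitely many $m^h\in D$ and positive weights of sum one. Set $r(\varphi|h)=\rho_1(\varphi|m^h)$.
\end{proof}

\subsection{District structures}\label{sec:districts}
Take integers $K,M\ge1$ and maps $\mathsf h:\ii1K\to H$ and $\mathsf f_h:\mathbb Z_K\to\R$, $h\in H$. A \emph{seat} is a pair $y=(u,v)\in\ii1K\times\mathbb Z_K$. Put
\[
h(y)=\mathsf h(u),\qquad\varphi^k(y)=\mathsf f_{h(y)}(v+k),\quad k\in\mathbb Z_K.
\]
Let $r^K$ be the law of $(h(y),\varphi^0(y))$ for a uniform seat. Rounding $r(h)$ and $r(\varphi|h)$ to multiples of $1/K$, we choose the maps so that $r^K\to r$ as $K\to\infty$. By construction:
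\begin{itemize}
\item[\textbf{(D1)}] for fixed $k$ and uniform $y$, the pair $(h(y),\varphi^k(y))$ has law $r^K$;
\item[\textbf{(D2)}] for fixed $y$ and uniform $k$, the strategy $\varphi^k(y)$ has law $r^K(\cdot|h(y))$.
\end{itemize}

The first $MK^2$ players form $M$ \emph{districts}, each with one member per seat. The other players are called \emph{ordinary}. They are split into groups $k\in\mathbb Z_K$ whose sizes differ by at most one. Measures are published through $q$, and all surveys concern initial states. At time $0$, everybody learns the empirical measure of each district. At time $t$, the players of group $k$ learn, for each district, the empirical measure of every level set of the map $y\mapsto\varphi^k(y)^{(t)}$. We call this a \emph{district structure}. Its number of surveys does not depend on $N$.

Fix two states $x^*\ne x^\circ$. A district is \emph{marked} if one member starts at $x^*$ and all others at $x^\circ$. Let $\omega$ list the initial states of all district members, and let $\Omega^*$ be the set of $\omega$ with a marked district. Everybody knows at time $0$ whether $\omega\in\Omega^*$. For fixed $K$, we have $\PP(\Omega^*)\to1$ as $M\to\infty$.

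For $\omega\in\Omega^*$, let $y(\omega)$ be the seat of the member at $x^*$ in the first marked district, and write $h(\omega)=h(y(\omega))$. Let $\eta(\omega)$ list the index of that district and the initial states in all other districts. Then:
\begin{itemize}
\item[\textbf{(D3)}] given $\Omega^*$, the seat $y(\omega)$ is uniform and independent of $\eta(\omega)$;
\item[\textbf{(D4)}] on $\Omega^*$, the survey values known to group $k$ at time $t$ determine $\varphi^k(y(\omega))^{(t)}$, and are determined by it together with $\eta(\omega)$.
\end{itemize}
Here (D3) holds because initial states are i.i.d. For (D4), note that the surveys of a marked district show precisely which level set contains the member at $x^*$.

By (D4), a player of group $k$ can apply any $w\in\W$ to $\varphi^k(y(\omega))$. We say that she \emph{obeys} if she plays $\varphi^k(y(\omega))$ on $\Omega^*$. Conversely, once $\eta$ is fixed, each of her pure strategies $s$ acts as some $w^{s,\eta}\in\W$. Define the \emph{frozen plan}
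\[
\psi^s_\omega=w^{s,\eta(\omega)}\big(\varphi^k(y(\omega)),m^{h(\omega)}\big),
\]
which she follows as long as the published measures are those of $m^{h(\omega)}$. Write $\E^*$ for expectation over $\omega$ given $\Omega^*$. By (D1) and (D3), for every function $\gamma$,
\begin{equation}\label{eq:sim}
\E^*\big[\gamma(\psi^s_\omega,h(\omega))\big]=\E^*\Big[\sum_{h,\varphi}r^K(h,\varphi)\,\gamma\big(w^{s,\eta(\omega)}(\varphi,m^h),h\big)\Big].
\end{equation}
The \emph{frozen flow} $\bar m^\omega(\sigma)$ of a profile is the average, over ordinary players $i$, of
\[
\sum_s\sigma^i(s)\,\mm\big(\psi^s_\omega,m^{h(\omega)}\big).
\]
A unilateral deviation changes it by $O(1/N)$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:chaos}
Let $G_n\to G'=(p',f',F')$ in $\mathbb G$ and $N_n\to\infty$. Consider district structures with fixed $q$, $H$ and $(m^h)$, and with $M_nK_n^2=o(N_n)$. Let $\sigma_n$ be profiles, and let $\omega_n$ be configurations with a marked district and $h(\omega_n)=h$. Suppose that $\bar m^{\omega_n}(\sigma_n)\to m$ and that, for all $t$,
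\begin{equation}\label{eq:compat}
q=q(m^h_t)\ \text{ near }m_t,\qquad p'_t(\cdot|\cdot,m_t,\cdot)=p_t(\cdot|\cdot,m^h_t,\cdot).
\end{equation}
Then, in the game $G_n$ under $\sigma_n$ and conditionally on $\omega_n$, we have $\mu^{N_n}\to m$ in probability. The conditional cost of an ordinary player $i$ is $\sum_s\sigma^i_n(s)\,j'(\psi^s_{\omega_n},m)+o(1)$, uniformly in $i$, where $j'$ is the function $j$ of $G'$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}[Proof of (a)]
Fix $U$ and $\delta$, and apply Lemma~\ref{lem:finite}. Let $K$ and $M$ grow with $N$ so that $r^K\to r$ and $\PP(\Omega^*)\to1$, slowly enough that there are eventually at most $\sqrt N$ district members and $\sqrt N$ surveys. Let the ordinary players obey, and use a fixed action off $\Omega^*$. Let the district members play a Nash equilibrium of the finite game that remains among them. They then have no profitable deviation.

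By (D2) and (ii), we have $\bar m^\omega-m^{h(\omega)}\to0$ uniformly in $\omega\in\Omega^*$, also when one ordinary player deviates. Apply Lemma~\ref{lem:chaos} with $G_n=G'=G$ and $m=m^h$. Since the sequences there are arbitrary, its conclusions hold uniformly in $\omega$, the deviator and her strategy. An ordinary player using $s$ therefore pays $\E^*[j(\psi^s_\omega,m^{h(\omega)})]+o(1)$. By \eqref{eq:sim} and (iii), this is at least $J_r-o(1)$, and it equals $J_r+o(1)$ if she obeys.

So the profiles are $o(1)$-Nash equilibria, and their outcomes tend to $o_r\in U$. A diagonal argument over shrinking $U$ and $\delta\to0$ concludes.
\end{proof}

\begin{proof}[Proof of (b)]
Let $(m^h)_{h\in H}$ enumerate the support of $\rho_2$, and let $r(h,\varphi)=\rho(\{(\varphi,m^h)\})$. Take $\mathsf f_h(v)_t=\alpha_t(z_v,m^{h,(t+1)})$. By the law of large numbers, the points $z_0,z_1,\dots$ can be chosen so that $r^K\to r$. Let $q$ be the identity, give everybody the survey $(0,\ii1N)$ at time $0$, and define the profile as in (a).

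By Remark~\ref{rem:app}, we have $\mu^N-m^{h(\omega)}\to0$ in probability given $\omega\in\Omega^*$, uniformly, whatever one ordinary player does. Moreover, obedience costs $J(\rho,\iota)+o(1)$. It remains to bound from below the cost of a player $i$ of group $k$ who uses a pure strategy $s$. Fix $\omega\in\Omega^*$ and the pure strategies drawn by the district members. Write $h=h(\omega)$ and $\varphi=\varphi^k(y(\omega))$.

\subsubsection*{Step 1: a few players are invisible}
In this step $K$ and $M$ are fixed. Let $C$ consist of the district members and of fewer than $K$ ordinary players other than $i$, chosen so that every group has the same number $n$ of players outside $C$. In the \emph{reference system}, the players of $C$ start independently from $\mathfrak m_0$ and use $\mathsf f_h(0)$, while the district surveys keep the values given by $\omega$.

The true conditional law of the states has density $\prod_{c\in C}\ell_c(X^c,\mu^N)$ with respect to the reference law. Here $\ell_c$ is the ratio of the initial and transition probabilities of player $c$ in the two systems. It is bounded by a constant depending only on $p$ and $\mathfrak m_0$.

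Let $B\supset C$ be the set of all players other than $i$ who use $\mathsf f_h(0)$ in the reference system, so that $|B|\ge n-1$. For distinct $l,l'\in B$, both $\ell_c(X^l,\mu^N)$ and $\ell_c(X^l,\mu^N)\ell_c(X^{l'},\mu^N)$ are likelihood ratios, and so have reference mean one. Hence $\bar\ell_c=|B|^{-1}\sum_{l\in B}\ell_c(X^l,\mu^N)$ has mean one and variance $O(1/n)$. Permutations of $B$ preserve the reference law and leave $(X^i,\mu^N)$ unchanged. Averaging over them, we get for every function $\gamma$ of $(X^i,\mu^N)$ with $|\gamma|\le1$,
\[
\E_{\rm true}[\gamma]=\E_{\rm ref}\Big[\gamma\prod_{c\in C}\bar\ell_c\Big]+O(1/n)=\E_{\rm ref}[\gamma]+O(n^{-1/2}).
\]
The constants do not depend on $\omega$ or on the strategies. If $K$ and $M$ grow slowly enough, we may thus evaluate the cost of player $i$ in the reference system, up to $o(1)$.

\subsubsection*{Step 2: simulation}
In the reference system, the strategies of the other players form the following multiset: $n$ copies of each $\mathsf f_h(v)$, plus $|C|$ copies of $\mathsf f_h(0)$, minus one copy of $\varphi$. By (R2), its restriction to times before $t$ is a function of $(m^{h,(t)},\varphi^{(t-1)})$. Summing over the paths of the other players, the reference probability of $\{X^i=x,\ \mu^{i,N}=\nu\}$ takes the form
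\[
\mathfrak m_0(x_0)\prod_{t<T}p_t(x_{t+1}|x_t,\nu_t,a_t)\ \prod_{t\le T}R_t\big(\nu_t\,|\,\nu^{(t-1)},x^{(t-1)}\big),
\]
where $a_t$ is prescribed by $s$. By symmetry, the kernel $R_t$ depends on $\omega$ only through the restricted multiset.

A representative player who is given $\eta(\omega)$, and who learns $(\varphi^{(t)},m^{h,(t)})$ at time $t$, can therefore sample $\nu_t$ from $R_t$ and feed it to $s$. By (D4) she can also compute the survey values. For a fixed random seed and fixed $\eta$, this is a sequential modification. Her situation differs from the reference system only in that $m^h_t$ replaces $\nu_t$ in $p$, $f$ and $F$. Since $\nu\to m^h$ in probability, the costs differ by $o(1)$, by (A1) and (A2).

Average over $\omega$ using (D1) and (D3). Since $r^K\to r$, condition (Opt) shows that $s$ costs at least $J(\rho,\iota)-o(1)$.
\end{proof}

\section{Exact $N$-player Nash equilibria}\label{sec:exact}

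Let $\mathbb H$ be either $\mathbb G$, or the set of all games with one prescribed $p$ that does not depend on $m$. Both are Baire spaces.

\begin{theorem}\label{thm:exact}
For all $G$ in a residual subset of $\mathbb H$, every element of $\C(G)$ is the limit of the outcomes of exact Nash equilibria for some admissible sequence of observation structures.
\end{theorem}

\begin{remark}
Some games must be excluded. Take $T=1$, $\X=\Gamma=\{0,1\}$, $p(1|x,m,a)=(1+a)/3$, $f=0$ and $F(x,m)=x\,(m(1)-\frac12)^2$. Recommending each action to half of the population is a solution with $m_1(1)=\frac12$. With $N$ players, however, action $1$ is strictly worse than action $0$ whatever a player knows. So exact equilibria have $\mu^N_1(1)\to\frac13$.
\end{remark}

For an open set $U\subset\Pp(\MM)\times\mathbb R$ and $\delta>0$, let $O(U,\delta)$ be the set of games $G'\in\mathbb H$ with the following property. There are a neighbourhood of $G'$, a district structure of mesh at most $\delta$ and a number $N_0$ such that, for all $N\ge N_0$, every game in the neighbourhood has an exact equilibrium with outcome in $U$. This set is open.

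\begin{proposition}\label{prop:stab}
If $G\in\mathbb H$ and $U$ meets $\C(G)$, then $G$ lies in the closure of $O(U,\delta)$.
\end{proposition}

\begin{proof}
We perturb the game so that it is monotone in the sense of \cite{LL} near each flow. Monotonicity then gives an a priori estimate that confines an $N$-player fixed point. Take $q$, $H$, $m^h$ and $r$ from Lemma~\ref{lem:finite}.

\subsubsection*{Step 1: the perturbed game}
Choose $\kappa>0$ so small that, for each $t$, the closed balls of radius $3\kappa$ around the distinct points $m^h_t$ are disjoint and $q$ is constant on each. Let $\pi_t:\Pp(\X)\to\Pp(\X)$ be a continuous map that sends each concentric ball of radius $2\kappa$ to its centre and moves no point by more than $3\kappa$. Radial interpolation gives such a map. Define $G'$ by
\begin{align*}
p'_t(\cdot|x,m,a)&=p_t(\cdot|x,\pi_t(m),a),\\
f'_t(x,m,a)&=f_t(x,\pi_t(m),a)+m(x)-\pi_t(m)(x),\\
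F'(x,m)&=F(x,\pi_T(m))+m(x)-\pi_T(m)(x).
\end{align*}
Then $G'\in\mathbb H$, and $G'\to G$ as $\kappa\to0$. It suffices to prove that $G'\in O(U,\delta)$. For $m\in\MM$ put
\[
\tilde\jmath(\psi,h,m)=j(\psi,m^h)+\big\langle m-m^h,\mm(\psi,m^h)\big\rangle.
\]
If $|m-m^h|<2\kappa$, then \eqref{eq:compat} holds and $j'(\psi,m)=\tilde\jmath(\psi,h,m)$.

\subsubsection*{Step 2: an equilibrium for $r^K$}
For $\lambda\in\Pp(\W)$ and large $K$, set
\begin{align*}
A(\lambda)&=\sum_{w,h,\varphi}\lambda(w)\,r^K(h,\varphi)\,j\big(w(\varphi,m^h),m^h\big),\\
n^h(\lambda)&=\sum_{w,\varphi}\lambda(w)\,r^K(\varphi|h)\,\mm\big(w(\varphi,m^h),m^h\big).
\end{align*}
Let $\hat\lambda$ minimize $A(\lambda)+\frac12\sum_hr^K(h)|n^h(\lambda)-m^h|^2$. Write $\hat A=A(\hat\lambda)$ and $\hat m^h=n^h(\hat\lambda)$. As $K\to\infty$, the value at $\lambda=\delta_\iota$ tends to $J_r$ by (ii), while $\hat A\ge J_r-o(1)$ by (iii). Hence $\hat A\to J_r$ and $\hat m^h\to m^h$. The first-order condition says that, for all $w\in\W$,
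\begin{equation}\label{eq:foc}
\hat J:=\hat A+\sum_hr^K(h)\langle\hat m^h-m^h,\hat m^h\rangle\le\sum_{h,\varphi}r^K(h,\varphi)\,\tilde\jmath\big(w(\varphi,m^h),h,\hat m^h\big).
\end{equation}

Fix $K$ so large that $|\hat m^h-m^h|<\kappa/2$ for all $h$ and $\hat o:=(\sum_hr^K(h)\delta_{\hat m^h},\hat J)\in U$. Let $b$ bound the total cost along any path in $G'$. Fix $M$ so large that
\begin{equation}\label{eq:M}
\PP(\Omega^*)\,\hat o+(1-\PP(\Omega^*))\,o\in U\qquad\text{for all }o\in\Pp(\MM)\times[-b,b].
\end{equation}
The district structure is now fixed. In particular, $\Omega^*$ is a finite set independent of $N$, and each of its points has positive probability.

\subsubsection*{Step 3: a fixed point with a cut-off}
Consider any game in $\mathbb H$, played by $N$ players. For a profile $\sigma$, let
\[
D(\sigma)=\max_{\omega\in\Omega^*}\big|\bar m^\omega(\sigma)-\hat m^{h(\omega)}\big|,\qquad\chi(\sigma)=\min\big\{1,(2D(\sigma)/\kappa-1)^+\big\}.
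\]
Split the true cost of an ordinary player $i$, using $s$ against $\sigma$, as $J^\circ_i+J^*_i$. Here $J^*_i$ is the contribution of $\Omega^*$ and $J^\circ_i$ that of its complement. Put
\[
\tilde J_i(s,\sigma)=\PP(\Omega^*)\,\E^*\big[\tilde\jmath\big(\psi^s_\omega,h(\omega),\bar m^\omega(\sigma)\big)\big].
\]
Give her the auxiliary cost $J^\circ_i+(1-\chi(\sigma))J^*_i+\chi(\sigma)\tilde J_i$, and let district members keep their true costs. For each pure strategy these costs are continuous in $\sigma$. By Kakutani's theorem, there is a profile $\sigma$ in which every $\sigma^i$ is supported on minimizers of the auxiliary cost at $\sigma$. If $D(\sigma)\le\kappa/2$, then $\chi(\sigma)=0$ and $\sigma$ is an exact Nash equilibrium.

\subsubsection*{Step 4: the cut-off is inactive}
Let $G_n\to G'$ and $N_n\to\infty$, and let $\sigma_n$ be corresponding fixed points. Let $A_n$ be the average of $\sum_s\sigma^i_n(s)\E^*[j(\psi^s_\omega,m^{h(\omega)})]$ over ordinary $i$. Take any subsequence along which $A_n\to\bar A$, $\chi(\sigma_n)\to\chi$ and $\bar m^\omega(\sigma_n)\to\bar m^\omega$ for all $\omega\in\Omega^*$.

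We claim that $(1-\chi(\sigma_n))(J^*_i-\tilde J_i)\to0$ uniformly in $i$ and $s$. If $\chi=1$, this follows from boundedness. If $\chi<1$, then $|\bar m^\omega-m^{h(\omega)}|<3\kappa/2$ for all $\omega$, and the claim follows from Lemma~\ref{lem:chaos} and Step~1.

An ordinary player can switch to $\hat\lambda$ on $\Omega^*$ without changing $J^\circ_i$. By the claim, this lowers $\tilde J_i$ by at most $o(1)$. Average over the ordinary players, use (D2), and pass to the limit. Writing $h=h(\omega)$, we obtain
\begin{equation}\label{eq:a}
\bar A+\E^*\langle\bar m^\omega-m^h,\bar m^\omega\rangle\le\hat A+\E^*\langle\bar m^\omega-m^h,\hat m^h\rangle.
\end{equation}
On the other hand, apply \eqref{eq:foc} to each $w^{s,\eta}$, use \eqref{eq:sim}, and average in the same way. This gives
\begin{equation}\label{eq:b}
\hat A+\E^*\langle\hat m^h-m^h,\hat m^h\rangle\le\bar A+\E^*\langle\hat m^h-m^h,\bar m^\omega\rangle.
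\end{equation}
Adding \eqref{eq:a} and \eqref{eq:b} yields $\E^*|\bar m^\omega-\hat m^h|^2\le0$. Thus $\bar m^\omega=\hat m^{h(\omega)}$ for every $\omega\in\Omega^*$, and then $\bar A=\hat A$.

Hence $D(\sigma_n)\to0$, and $\sigma_n$ is an exact equilibrium for large $n$. By Lemma~\ref{lem:chaos}, its outcome conditional on $\Omega^*$ tends to $\hat o$. By \eqref{eq:M}, its outcome lies in $U$ for large $n$. Since the sequences $G_n$ and $N_n$ were arbitrary, $G'\in O(U,\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $(U_l)$ be a countable base of $\Pp(\MM)\times\mathbb R$. The boundary of each open set $O(U_l,1/n)$ is nowhere dense, so the games lying on none of these boundaries form a residual set. Let $G$ be such a game and $o\in\C(G)$. By Proposition~\ref{prop:stab}, we have $G\in O(U_l,1/n)$ whenever $o\in U_l$.

Choose basic sets $U_{l_n}$ shrinking to $o$. There are district structures of mesh at most $1/n$, and numbers $N_1<N_2<\cdots$, such that for $N\ge N_n$ the $n$-th structure has at most $\sqrt N$ surveys and an exact equilibrium with outcome in $U_{l_n}$. Use it for $N_n\le N<N_{n+1}$.
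\end{proof}

\section{A toy example}\label{sec:ex}

A survey of a single player reveals her state. If all surveys are of this kind, the observation structure is a directed network. One might expect networks to generate every correlated solution as well. We show that they do not.

Let $T=1$ and $\X=\Gamma=\{-1,0,1\}$, and let $\mathfrak m_0$ be uniform. With $\mathrm M(m)=m(1)-m(-1)$, set
\[
p(x'|x,m,a)=\tfrac12\mathbf 1_{\{x'=a\}}+\tfrac16,\qquad f(x,m,a)=\tfrac9{10}|a|,\qquad F(x,m)=-4x\,\mathrm M(m).
\]
If the mean action of the population is $g$, then $\mathrm M(m_1)=g/2$ and action $a$ costs $\frac9{10}|a|-ag$. So a player may abstain, or pay a fee to bet on the majority.

Let $\varphi^\pm$ be the constant strategies $\pm1$, let $m^\pm$ be the flows they generate, and let $m^\circ=(m^++m^-)/2$. Consider
\[
\rho=\tfrac{19}{40}\big(\delta_{(\varphi^+,m^+)}+\delta_{(\varphi^-,m^-)}\big)+\tfrac1{40}\big(\delta_{(\varphi^+,m^\circ)}+\delta_{(\varphi^-,m^\circ)}\big).
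\]
Nobody abstains, and with probability $1/20$ the population splits evenly. Condition (Con) is clear. Given the recommendation $\varphi^\pm$, the expected mean action is $\pm\frac{19}{20}$, so obedience is strictly optimal. Thus $\rho$ is a correlated solution, also in the sense of \cite{BCF}.

It satisfies (R1) and (R2), so both parts of Theorem~\ref{thm:approx} apply. This Nash limit is not a lottery over ordinary MFG solutions, because a player who expected $m^\circ$ would abstain.

\begin{proposition}\label{prop:net}
In this game, let each player $i$ observe only the initial states of a set $S^N_i\ni i$ of players, with no restriction on these sets. Let $\sigma_N$ be $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$. Along any subsequence on which $\E[\mu^N_1(0)]\to\frac16$, we have $\PP\big(|\mathrm M(\mu^N_1)|<\frac14\big)\to0$. In particular, $\rho_2$ is not a limit point of $\mathrm{Law}(\mu^N)$.
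\end{proposition}

\begin{proof}
View the vector $Y$ of initial states as a uniform element of the group $\mathbb Z_3^N$. Let $I$ be an independent uniform player, let $a$ be her action, and put $g(Y)=\E[a|Y]$. Given $Y$, the players act and move independently, so $2\mathrm M(\mu^N_1)-g(Y)\to0$ in probability. The hypothesis means that $\PP(a=0)\to0$.

Given $I$, let $\zeta$ be uniform on the subgroup of vectors vanishing on $S^N_I$, independently of everything else. Define $\mathcal A\gamma(y)=\E[\gamma(y+\zeta)]$ and
\[
e(Y)=\E\big[\,|g(Y+\zeta)-a|\,\big|\,Y\big],\qquad d(Y)=\E\big[\,|g(Y+\zeta)-g(Y)|\,\big|\,Y\big].
\]
Write $\gamma\lesssim\gamma'$ if $\E[(\gamma(Y)-\gamma'(Y))^+]\to0$. The operator $\mathcal A$ preserves this relation, since it preserves the uniform law.

Let $g_i$ be the conditional expectation of $g(Y)$ given the states in $S^N_i$. It equals $\E[g(Y+\zeta)|Y,I=i]$. For player $i$, an action $a'$ costs $\frac9{10}|a'|-a'g_i+O(1/N)$. She could abstain whenever $\frac9{10}|a^i_0|-a^i_0g_i>0$, so $\E[(\frac9{10}|a|-ag_I)^+]\to0$. For $a=\pm1$ and $|z|\le1$ we have $|z-a|=1-az$ and $1-z^2\le2|z-a|$. Since $\PP(a=0)\to0$, it follows that
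\[
e\lesssim\tfrac1{10},\qquad|d-(1-g^2)|\lesssim e,\qquad\mathcal A(1-g^2)\lesssim2e.
\]
The second relation uses $\E[1-ag(Y)|Y]=1-g(Y)^2$. Also, $|\mathcal Ag-g|\le e$.

Let $\zeta'$ be an independent copy of $\zeta$. Because the group is abelian,
\[
\E\big|\mathcal Ag(y+\zeta)-\mathcal Ag(y)\big|\le\E\big|g(y+\zeta'+\zeta)-g(y+\zeta')\big|=\mathcal Ad(y).
\]
This is a form of the nonnegative curvature of abelian Cayley graphs; compare \cite{KKRT}. It gives $d\le\mathcal Ad+e+\mathcal Ae$. Therefore
\[
1-g^2\lesssim d+\tfrac1{10}\lesssim\mathcal Ad+\tfrac3{10}\lesssim\mathcal A(1-g^2)+\tfrac4{10}\lesssim\tfrac6{10}.
\]
Hence $\PP(|g(Y)|<\frac35)\to0$, which proves the first assertion. Under $\rho_2$ we have $m_1(0)=\frac16$ almost surely, and $\mathrm M(m_1)=0$ with probability $1/20$. This proves the second.
\end{proof}

\appendix
\section{Propagation of chaos}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:chaos}]
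Condition on $\omega_n$. Let $s^i$ be the pure strategy drawn by the ordinary player $i$. We construct a process $\bar X^i$ that starts at $X^i_0$ and, given $s^i$, has law $P^{\psi,m^h}$ with $\psi=\psi^{s^i}_{\omega_n}$. At each step, given the whole past, we draw the pairs $(X^i_{t+1},\bar X^i_{t+1})$ independently over $i$, each from a maximal coupling of the two transition laws. The processes $\bar X^i$ are then independent. Their empirical flow has mean $\bar m^{\omega_n}(\sigma_n)$ and variance $O(1/N_n)$, so it tends to $m$ in probability.

We show by induction that $\max_i\PP(X^{i,(t)}\ne\bar X^{i,(t)})\to0$. This is clear for $t=0$. If it holds for $t$, then $\mu^{N_n}_\tau\to m_\tau$ in probability for $\tau\le t$, because there are only $o(N_n)$ district members. By \eqref{eq:compat}, with probability tending to one the published measures up to time $t$ are those of $m^h$. On that event, a player with $X^{i,(t)}=\bar X^{i,(t)}$ takes the action of her frozen plan. By \eqref{eq:compat}, (A2) and $G_n\to G'$, her two transition laws then differ by an amount that tends to zero in probability, uniformly in $i$. This gives the assertion for $t+1$.

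Thus $\mu^{N_n}\to m$. With probability tending to one, uniformly in $i$, player $i$ has the states and actions of $\bar X^i$. By \eqref{eq:compat}, the law $P^{\psi,m^h}$ of the game $G$ equals the law $P^{\psi,m}$ of the game $G'$. The statement on costs follows.
\end{proof}

\begin{remark}\label{rem:app}
The argument uses nothing about the strategies of the $o(N)$ players left out of the coupling, and one ordinary player may be added to them. If all coupled players obey, their actions do not depend on the published measures, and no condition on $q$ is needed.
\end{remark}

\end{document}
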